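# Certifying Mixed Classifiers with a Single Sign Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex combination of an accurate classifier and a robust classifier can retain much of the accuracy of the former while remaining provably robust. Bai, Anderson, and Sojoudi established this by deriving closed-form certified radii for such mixtures. Their certificate for a Gaussian-smoothed base model rests on a margin lemma and on an imported Lipschitz theorem that carries all of the analytic difficulty. In this work, we prove that certificate from first principles with two chains of inequalities. The only tools are the formula for a shifted Gaussian density and a pointwise comparison of signs. We obtain the same radius under the same assumptions, and we also settle when ties can occur on the boundary of the certified ball. The certificate for Lipschitz base models is proved as well.

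## 1 Introduction

Classifiers deployed in safety-critical systems should be accurate on clean inputs and provably stable under adversarial perturbations. Randomized smoothing (RS) supplies such stability by averaging a model over Gaussian noise (Cohen et al., 2019), usually at some cost in clean accuracy. To reduce this cost, Bai et al. (2024a) mix the output probabilities of a robust model with those of an accurate but possibly fragile one. They certify the mixture when the robust model is Lipschitz continuous (their Theorem 4) and when it is built by RS (their Theorem 5).

The Lipschitz certificate is a direct estimate. The RS certificate is the substantial result, and its proof has three layers. Robustness of the mixture is first reduced to robustness of the base model with a margin. The margin is then absorbed into auxiliary smoothed models. Finally, these models are controlled by the theorem that the Gaussian quantile of a smoothed function is Lipschitz continuous. That theorem is cited, and its own proofs require either the Neyman–Pearson lemma for randomized tests (Levine et al., 2019) or differentiation followed by an extremal problem (Salman et al., 2019).

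This work replaces all three layers, including the cited one, with a direct calculation. We subtract the indicator of a half-space from a base model *before* smoothing. The difference changes sign only across the boundary of the half-space, so the exponential weight created by shifting the Gaussian can be replaced with a constant. This proves Lemma 1 in one display, and the RS certificate, Theorem 3, follows in one more. No result from the literature is used in the proofs.

Note that the contribution is the simplified proof. The radii are due to Bai et al. (2024a), and the Gaussian inequality and the sign argument have classical sources, which we credit below.

## 2 Background and related works

### 2.1 Notations

Inputs lie in $\mathbb R^d$, and the classes are $[c]=\{1,\dots,c\}$ with $c\ge2$. We write $\mathbb I(\cdot)$ for an indicator and $\Phi$ for the standard normal distribution function. Throughout, $Z\sim\mathcal N(0,I_d)$, and $\sigma>0$ is fixed. The Gaussian smoothing of a bounded measurable function $f$ is
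$$Sf(x):=\mathbb E\,[f(x+\sigma Z)].$$
In statements about smoothing, we write a perturbation as $\delta=\sigma tu$, where $t=\|\delta\|_2/\sigma$ and $u$ is a Euclidean unit vector (arbitrary if $\delta=0$).

### 2.2 Related Certificates and Their Proofs

Cohen et al. (2019) derived the tight RS radius for hard classifiers from the lemma of Neyman and Pearson (1933). For $[0,1]$-valued $f$, Levine et al. (2019) and Salman et al. (2019) showed that $\Phi^{-1}\circ Sf$ is $1/\sigma$-Lipschitz. The former replace $f$ with a Bernoulli random function and invoke the lemma of Cohen et al., whereas the latter maximize a directional derivative over all admissible $f$.

The closest earlier simplification is that of Levine et al. (2020, Appendix A.1). They reduce to one dimension and then minimize the perturbed mean subject to a fixed nominal mean. For indicators of sets, the resulting bound is also known as the Gaussian shift inequality (Kuelbs and Li, 1998).

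Lemma 1 is the one-sided form of this known bound. Its proof uses the sign argument that underlies the Neyman–Pearson lemma and the theory of monotone likelihood ratios (Karlin and Rubin, 1956). In comparison with the proofs above, applying that argument directly to $f$ requires no randomized tests, derivatives, dimension reduction, or optimization problem.

### 2.3 Mixed Classifiers

Let $g,h:\mathbb R^d\to[0,1]^c$ be the standard and the robust base models. For a weight $\alpha\in[\frac12,1]$, Bai et al. (2024a) form the mixed probabilities
$$q_i:=(1-\alpha)g_i+\alpha h_i,\qquad i\in[c].$$
Their classifier outputs the logits $h_i^\alpha=\log q_i$, which rank the classes as the $q_i$ do. The extended version of their paper (Bai et al., 2024b) certifies the mixture through the same margin lemma.

Nothing is assumed about $g$ beyond its range. Since $g_y-g_i\ge-1$, any two classes $y$ and $i$ satisfy, at every input,
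$$q_y-q_i\;\ge\;\alpha h_y+\alpha(1-h_i)-1. \tag{1}$$

We say that the mixture *predicts $y$* at a point if $q_y\ge q_i$ there for all $i\neq y$. This is the sense in which Bai et al. prove that $\arg\max_i h_i^\alpha=y$. The prediction is *unique* if all of these inequalities are strict.

## 3 Using a Half-Space as the Reference Classifier

By (1), it suffices to bound two $[0,1]$-valued functions from below at the perturbed input. For smoothed functions, the following lemma does so.

**Lemma 1.** *Let $f:\mathbb R^d\to[0,1]$ be measurable, let $x,\delta\in\mathbb R^d$, and let $a\in\mathbb R$. If $Sf(x)\ge\Phi(a)$, then $Sf(x+\delta)\ge\Phi(a-t)$, where $t=\|\delta\|_2/\sigma$.*

**Proof.** Let $k(z):=f(x+\sigma z)-\mathbb I(u^\top z\le a)$. Then $k(z)\le0$ where $u^\top z\le a$, and $k(z)\ge0$ elsewhere. In both cases, $k(z)e^{tu^\top z}\ge k(z)e^{ta}$. The density of $Z+tu$ is $e^{tu^\top z-t^2/2}$ times that of $Z$, so
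$$
\begin{aligned}
Sf(x+\delta)-\Phi(a-t)&=\mathbb E\,[k(Z+tu)]=\mathbb E\big[k(Z)\,e^{tu^\top Z-t^2/2}\big]\\
&\ge e^{ta-t^2/2}\,\mathbb E\,[k(Z)]=e^{ta-t^2/2}\big(Sf(x)-\Phi(a)\big)\ge0. \qquad\blacksquare
\end{aligned}\tag{2}
$$

Intuitively, the perturbation shifts Gaussian weight toward the region where $f$ is at least the half-space indicator. Hence, if $f$ scores at least as well as the half-space at $x$, it also does so at $x+\delta$.

### 3.1 Certified Robust Radii

Fix a nominal input $x$. Let $y$ maximize $h_i(x)$ over $i\in[c]$, and let $y'$ maximize it over $i\ne y$. We begin with the Lipschitz certificate, which needs only (1). The estimate is that of Bai et al. and is included for completeness.

**Assumption 1.** Each $h_i$ is Lipschitz continuous in the $\ell_p$ norm, with constant $L_i$.

**Theorem 2** (Bai et al., 2024a, Theorem 4). *Under Assumption 1, the mixture predicts $y$ at $x+\delta$ whenever*
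$$\|\delta\|_p\le r_p^\alpha(x):=\min_{i\ne y}\frac{\alpha\big(h_y(x)-h_i(x)\big)+\alpha-1}{\alpha(L_y+L_i)}.$$

A fraction with a zero denominator is read as $+\infty$ if its numerator is nonnegative, and as $-\infty$ otherwise.

**Proof.** For $i\neq y$, inequality (1) and Assumption 1 give
$$q_y(x+\delta)-q_i(x+\delta)\ge\alpha\big(h_y(x)-h_i(x)\big)+\alpha-1-\alpha(L_y+L_i)\|\delta\|_p\ge0.\qquad\blacksquare$$

We now turn to the main theorem.

**Assumption 2.** For each $i$, we have $h_i=S\overline h_i$, where $\overline h_i:\mathbb R^d\to[0,1]$ is measurable and is neither almost everywhere $0$ nor almost everywhere $1$.

The last condition gives $0<h_i(x)<1$, so the quantiles below are finite.

**Theorem 3** (Bai et al., 2024a, Theorem 5). *Under Assumption 2, the mixture predicts $y$ at $x+\delta$ whenever*
$$\|\delta\|_2\le r_\sigma^\alpha(x):=\frac\sigma2\Big(\Phi^{-1}\big(\alpha h_y(x)\big)-\Phi^{-1}\big(\alpha h_{y'}(x)+1-\alpha\big)\Big).$$

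**Proof.** Call the two quantiles $a$ and $b$, so that the hypothesis reads $a-t\ge b+t$. For $i\ne y$, we have $\alpha h_y(x)=\Phi(a)$ and $\alpha(1-h_i(x))\ge\alpha(1-h_{y'}(x))=\Phi(-b)$. Using (1), and applying Lemma 1 to $\alpha\overline h_y$ and to $\alpha(1-\overline h_i)$, we obtain
$$q_y(x+\delta)-q_i(x+\delta)\ge\Phi(a-t)+\Phi(-b-t)-1=\Phi(a-t)-\Phi(b+t)\ge0.\qquad\blacksquare \tag{3}$$

The functions $\alpha\overline h_y$ and $\alpha(1-\overline h_i)$ coincide, up to taking a complement, with the auxiliary functions that Bai et al. construct from their margin. Here they can be read off from (1), so no notion of robustness with a margin is needed. This completes the proofs of both certificates, and the remaining material is supplementary.

### 3.2 Uniqueness of the Prediction

The same proof shows when the prediction in Theorem 3 is unique. If $\|\delta\|_2<r_\sigma^\alpha(x)$, then the last inequality in (3) is strict.

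If $\|\delta\|_2=r_\sigma^\alpha(x)>0$, then $t>0$, and the first inequality in (2) is strict unless $k=0$ almost everywhere. For $f=\alpha\overline h_y$, this exception would make $\alpha\overline h_y$ equal to a half-space indicator almost everywhere. That is impossible if $\alpha<1$ or if $\overline h_y$ is continuous.

Thus, for a continuous neural model with a positive certified radius, the prediction is unique on the entire closed ball. In the excluded cases, ties can occur. If $r_\sigma^\alpha(x)=0$, there is a tie at $x$ when $g$ puts all of its weight on $y'$. If $\alpha=1$, the half-space models of Appendix A tie on the boundary.

### 3.3 Necessity of the Gaussian Step

Lemma 1 is the only analytic step above, and it asks for no more than the theorem itself implies. To see this, suppose that $Sf(x)=\Phi(a)$ and $\delta\ne0$. Take $c=2$, $\alpha=1$, $\overline h_1=f$, and $\overline h_2(x+\sigma z)=\mathbb I(u^\top z\ge2t-a)$. Then $h_2(x)=\Phi(a-2t)$, so $r^1_\sigma(x)=\|\delta\|_2$. Theorem 3 now returns
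$$Sf(x+\delta)\ge h_2(x+\delta)=\Phi(a-t).$$
Hence, every proof of Theorem 3 for measurable base models also proves this Gaussian inequality.

## 4 Numerical Comparison with the Optimal Radius

Applying Lemma 1 before multiplying by $\alpha$, rather than after, gives the best certificate that depends only on $h(x)$. The class-wise bounds involved are known (Kumar et al., 2020, Theorem 1), and the extremal models are the half-spaces of Cohen et al. (2019).

**Proposition 4.** *Let $A=\Phi^{-1}(h_y(x))$ and $B=\Phi^{-1}(h_{y'}(x))$, and fix $\delta$. Over all $g$, and all $\overline h$ satisfying Assumption 2 with the given vector $h(x)$, the minimum of $q_y(x+\delta)-\max_{i\ne y}q_i(x+\delta)$ is*
$$\Delta(t):=\alpha\big(\Phi(A-t)-\Phi(B+t)\big)+\alpha-1 .$$

Appendix A contains the proof.

Suppose that $r_\sigma^\alpha(x)>0$. Then $\Delta$ decreases strictly and continuously from $\Delta(0)>0$ toward $-1$, and the optimal radius $R$ is the solution of $\Delta(R/\sigma)=0$. For $\alpha=1$, it equals $r_\sigma^\alpha(x)$. For $\alpha<1$, it is strictly larger, because Section 3.2 applied to the minimizing models gives $\Delta(r_\sigma^\alpha(x)/\sigma)>0$.

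When $h_{y'}(x)=1-h_y(x)$, both radii are explicit:
$$r_\sigma^\alpha(x)=\sigma\,\Phi^{-1}\big(\alpha h_y(x)\big),\qquad R=\sigma\Big(\Phi^{-1}\big(h_y(x)\big)-\Phi^{-1}\big(\tfrac1{2\alpha}\big)\Big).$$
Table 1 evaluates these formulas at a weight used in the experiments of Bai et al. (2024a).

**Table 1:** The two radii for $\alpha=0.76$ and $h_{y'}(x)=1-h_y(x)$.

| $h_y(x)$ | 0.80 | 0.90 | 0.99 |
|---|---|---|---|
| $r_\sigma^\alpha(x)/\sigma$ | 0.27 | 0.48 | 0.68 |
| $R/\sigma$ | 0.43 | 0.87 | 1.92 |

## 5 Conclusions

This work gives a short, self-contained proof of the RS certificate of Bai, Anderson, and Sojoudi for mixed classifiers. The standard model enters only through the range bound (1), the Gaussian enters only through the sign comparison (2), and the certificate is their combination (3). The same calculation resolves ties on the boundary and identifies the optimal radius.

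## References

- Y. Bai, B. G. Anderson, and S. Sojoudi. Mixing classifiers to alleviate the accuracy-robustness trade-off. *Learning for Dynamics and Control*, 2024a. arXiv:2311.15165.
- Y. Bai, B. G. Anderson, A. Kim, and S. Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *SIAM Journal on Mathematics of Data Science*, 2024b. arXiv:2301.12554.
- J. M. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019. arXiv:1902.02918.
- S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics*, 27(2):272–299, 1956.
- J. Kuelbs and W. V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*. Birkhäuser, 1998.
- A. Kumar, A. Levine, S. Feizi, and T. Goldstein. Certifying confidence via randomized smoothing. *NeurIPS*, 2020. arXiv:2009.08061.
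- A. Levine, S. Singla, and S. Feizi. Certifiably robust interpretation in deep learning. arXiv:1905.12105, 2019.
- A. Levine, A. Kumar, T. Goldstein, and S. Feizi. Tight second-order certificates for randomized smoothing. arXiv:2010.10549, 2020.
- J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.
- H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019. arXiv:1906.04584.

## Appendix A. Proof of Proposition 4

**Proof.** Let $i\ne y$. Lemma 1, applied to $\overline h_y$ and to $1-\overline h_i$, gives
$$h_y(x+\delta)\ge\Phi(A-t),\qquad 1-h_i(x+\delta)\ge\Phi(-B-t).$$
By (1), it follows that $q_y(x+\delta)-q_i(x+\delta)\ge\Delta(t)$.

To attain this bound, let $g$ put all of its weight on $y'$, and set
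$$\overline h_y(x+\sigma z)=\mathbb I(u^\top z\le A),\qquad \overline h_{y'}(x+\sigma z)=\mathbb I(u^\top z>-B).$$
For every other class $j$, let $\overline h_j$ be the constant $h_j(x)$. These functions smooth to the prescribed values at $x$, and therefore satisfy Assumption 2. Moreover, $h_y(x+\delta)=\Phi(A-t)$ and $h_{y'}(x+\delta)=\Phi(B+t)$. Hence $q_y(x+\delta)-q_{y'}(x+\delta)=\Delta(t)$. $\blacksquare$

If the entries of $h(x)$ sum to one, the minimizer can also be chosen to output probability vectors. In that case $A\le-B$, so the two half-spaces are disjoint. The remaining classes can then share the slab between them in proportion to $h_j(x)$ and vanish elsewhere.
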